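# H-CITE: The Limits of Response Probabilities in Anytime-Valid LLM Self-Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** CITE (Ota et al., 2026) certifies that a prespecified answer is the unique mode of a language model's answer distribution, without knowing the category set. Its weighted version also records the probability that the model gave to each sampled answer. We determine how far these response probabilities can reduce the stopping time. Near a tie, for smooth laws on three or more answers, we find the optimal constant and attain it with one anytime-valid procedure. If no reasoning trace is certain of its answer, the label-only constant can be improved exactly when the runner-up's probability has a positive harmonic mean across traces. We then consider noiseless probabilities on at most $K$ unknown categories. With modal gap $\delta$, error level $\varepsilon$ and $L=\log(1/\varepsilon)$, the minimax stopping time has order $\min\{L/\delta^2,(L+\sqrt{KL})/\delta\}$. Thus no category-size-free rate beats $L/\delta^2$, and not knowing the category set has a polynomial cost.

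## 1. Introduction

### 1.1. Background and Motivation

Self-consistency samples several reasoning traces from a large language model (LLM) and returns the most frequent final answer (Wang et al., 2023). Adaptive versions stop once the vote appears settled (Aggarwal et al., 2023). Ota et al. (2026) introduced CITE, which certifies a fixed answer as the unique mode with error probability at most $\varepsilon$. It needs no list of possible answers, and its stopping-time bound does not depend on their number. For modal mass $p$ and a small gap $\delta$, they identify $4p\log(1/\varepsilon)/\delta^2$ as the benchmark for procedures that see only labels.

Their experiments record more than labels. Each answer comes with its *response probability*, the probability of that answer given the preceding trace. Their weighted procedure, W-CITE, treats this number as an arbitrary weight in $[0,1]$. However, a probability that was used to draw the answer constrains the possible laws of the data, and a test can exploit this.

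Huang et al. (2026) showed that observing the entire probability vector of each trace can reduce the cost from order $\delta^{-2}$ to order $\delta^{-1}$. With free-form answers that vector is unavailable. For the single sampled probability, they give a variational lower bound and evaluate it numerically.

We therefore ask: *how far can response probabilities improve on CITE, and can the improvement be free of the category size?*

### 1.2. Our Study

We prove lower bounds for all valid procedures that observe response probabilities, and we match them. Write $L=\log(1/\varepsilon)$.

- **Sharp constant.** Let $h_b$ be the harmonic mean, across traces, of the probability of answer $b$. Suppose the target $r$ nearly ties with a runner-up $a$, the law of the traces is smooth, and no trace is certain of its answer. Then the benchmark $4pL/\delta^2$ becomes
$$
\frac{2L}{\delta^2}\left(2p-h_a-\frac{h_a^2}{1-\sum_{b\ne r}h_b}\right)
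$$
(Theorem 4.4). There is no gain when $h_a=0$.
- **A matching procedure.** *Harmonic CITE* (H-CITE) attains this constant without knowing the categories or the harmonic means (Theorems 4.1, 4.2 and 4.4).
- **Minimax dependence on category size.** For noiseless probabilities on at most $K$ unknown categories, the optimal order is $\min\{L/\delta^2,(L+\sqrt{KL})/\delta\}$ (Theorem 4.5). The same hard instances cost only $O(K\log K+L/\delta)$ when the categories are known (Proposition 4.6).
- **Weighted voting and examples.** The same criterion decides whether the bets of W-CITE can be improved (Section 5). Dirichlet traces show a sharp transition from no gain to positive gain (Section 6).

## 2. Problem Formulation

### 2.1. Setup and Observation

Let $\mathcal A$ be a countably infinite set of labels, such as all finite strings. A trace determines a probability vector $\theta=(\theta_b)_{b\in\mathcal A}$. The *trace law* $F$ is the distribution of $\theta$. It is unknown, as is the set of labels it uses.

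**Assumption 2.1 (Response probabilities).** The observations $(X_i,W_i)_{i\ge1}$ are i.i.d. copies of $(X,W)$, where $\theta\sim F$, $X\mid\theta\sim\theta$, and $W=\theta_X$. The vector $\theta$ is not observed.

Write $p_b=\mathbb E\theta_b=\mathbb P(X=b)$. The law $\nu_F$ of $(X,W)$ satisfies
$$
\int u\,d\nu_F=\mathbb E_F\sum_{b:\theta_b>0}\theta_b\,u(b,\theta_b).\tag{1}
$$

A trace is *committed* if $\theta$ is a unit vector, which is equivalent to $W=1$. Let $q=\mathbb P(W<1)$, and let $\mathbb E'$ denote expectation given $W<1$. The *harmonic mass* of $b$ is
$$
h_b=\frac1{\mathbb E'[1/\theta_b]}.
$$
We set $h_b=0$ if the expectation is infinite or $q=0$. Jensen's inequality gives $h_b\le\mathbb E'\theta_b$.

### 2.2. Statistical Testing

Fix a target $r$. As in Ota et al. (2026), the null $H_{0,r}$ consists of the laws with $p_a\ge p_r$ for some $a\ne r$, and $H_{1,r}$ is its complement. Put $\delta_a=p_r-p_a$. The modal gap is $\min_{a\ne r}\delta_a$.

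**Definition 2.2 (Certification procedure).** A level-$\varepsilon$ procedure is a stopping time $\tau$ for the observations such that $\mathbb P_G(\tau<\infty)\le\varepsilon$ for every $G\in H_{0,r}$. Its stopping certifies $r$. For $F\in H_{1,r}$, let
$$
T(F)=\inf\frac{\mathbb E_F[\tau]}{\log(1/\varepsilon)},
$$
where the infimum is over all $\varepsilon\in(0,1)$ and all level-$\varepsilon$ procedures.

A lower bound on $T(F)$ thus holds at every error level, even for procedures designed with knowledge of $F$.

## 3. H-CITE: Certification with Harmonic Side Bets

### 3.1. Component (i): Pairwise Bets

CITE compares $r$ with a competitor $a$ by multiplying factors $1+\lambda Z^{(a)}$, where
$$
Z^{(a)}=\mathbf 1\{X=r\}-\mathbf 1\{X=a\}.
$$
Near a tie, the cost of this comparison is proportional to the variance of $Z^{(a)}$.

### 3.2. Component (ii): Side Bets

To reduce this variance, define
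$$
Y^{(b)}=\mathbf 1\{W<1\}\left(\frac{\mathbf 1\{X=b\}}{W}-1\right).
$$
Then $Y^{(b)}\ge-1$, and
$$
\mathbb E[Y^{(b)}\mid\theta]=-\mathbf 1\{\theta\text{ is not committed and }\theta_b=0\}\le0.\tag{2}
$$
Any nonnegative multiple of $Y^{(b)}$ can therefore be added without losing validity. For a finitely supported $c\ge0$, put $|c|=\sum_bc_b$ and
$$
\phi_c^{(a)}=Z^{(a)}+\sum_bc_bY^{(b)}.
$$
Call $c$ *admissible for $F$* if $c_b=0$ whenever $h_b=0$. In that case $\mathbb E_F\phi_c^{(a)}=\delta_a$. Define
$$
V_a(F)=\inf_{c\text{ admissible}}\operatorname{Var}_F\phi_c^{(a)}.
$$

**Proposition 3.1 (Optimal variance).** Let $z_r=1$, $z_a=-1$, and $z_b=0$ otherwise. If $q>0$, then
$$
V_a(F)=\operatorname{Var}Z^{(a)}-q\sup_{m\in\mathbb R}\Big\{\sum_bh_b(m-z_b)_+^2-(m-\mathbb E'Z^{(a)})^2\Big\}.\tag{3}
$$
If $q=1$ and $\delta_a\ge0$, this equals
$$
V_a(F)=p_r+p_a-h_a-\frac{(\delta_a+h_a)^2}{1-\sum_{b\ne r}h_b}.\tag{4}
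$$

### 3.3. Stopping Rule

A *bet* is a pair $(\lambda,c)$ with $c$ as above, $\lambda>0$ and $\lambda(1+|c|)<1$. Enumerate the bets with rational entries as $(\lambda_j,c^j)_{j\ge1}$.

**Definition 3.2 (H-CITE).** Set
$$
E_t^{(a)}=\sum_{j=1}^t\frac1{j(j+1)}\prod_{i=1}^t\big(1+\lambda_j\phi^{(a)}_{c^j}(X_i,W_i)\big),
\qquad
\tau_{\rm H}=\inf\Big\{t:\min_{a\ne r}E_t^{(a)}\ge\frac1\varepsilon\Big\}.
$$

All competitors unseen at time $t$ have the same value of $E_t^{(a)}$. Each step is therefore a finite computation.

## 4. Theoretical Guarantees

We first bound the error and stopping time of H-CITE. We then show that its constant is optimal, and finally determine the dependence on the category size. Proofs are in Appendices B–D.

### 4.1. Main Theorems

**Theorem 4.1 (Type-I error control).** Under Assumption 2.1, H-CITE has level $\varepsilon$.

Let $\rho_a(F)=\sup\mathbb E_F\log(1+\lambda\phi_c^{(a)})$, with the supremum over all bets, and let $\rho(F)=\inf_{a\ne r}\rho_a(F)$.

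**Theorem 4.2 (Stopping-time bound).** For every $F\in H_{1,r}$,
$$
T(F)\le\limsup_{\varepsilon\to0}\frac{\mathbb E_F[\tau_{\rm H}]}{\log(1/\varepsilon)}\le\frac1{\rho(F)}<\infty.\tag{5}
$$
If $q=1$, then $1/\rho(F)\le\sup_{a\ne r}\{2V_a(F)/\delta_a^2+6/\delta_a\}$.

H-CITE uses $W$ only through $\mathbf 1\{W<1\}$ and $1/W$. Under the next condition, no other use of $W$ helps near a tie.

**Condition 4.3 (Smooth component).** The set $S=\{b:p_b>0\}$ has at least three elements. There is a probability law $F^\circ\ll F$ under which, for every three-element set $I\subset S$:

- (a) $s_I=\sum_{b\in I}\theta_b$ is almost surely positive and has essential supremum $1$;
- (b) given $(\theta_b)_{b\notin I}$, the law of $(\theta_b/s_I)_{b\in I}$ is equivalent to Lebesgue measure on the triangle.

For finite $S$ with $|S|\ge3$, it suffices that $F$ have a component, however small, with positive density on the simplex over $S$. Dirichlet laws on three or more labels, including countably many, also qualify.

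**Theorem 4.4 (Sharp lower bound).** Let $F$ satisfy Condition 4.3, with $p_r=p_a>\sup_{b\ne r,a}p_b$. Let $F_n\in H_{1,r}$ have modal gaps $\delta_n$ and converge to $F$ in total variation. Then
$$
\liminf_{n\to\infty}\delta_n^2\,T(F_n)\ge2V_a(F).
$$
If also $h_b(F_n)\to h_b(F)$ for every $b$, then
$$
\lim_{n\to\infty}\delta_n^2\,T(F_n)=\lim_{n\to\infty}\frac{\delta_n^2}{\rho(F_n)}=2V_a(F).
$$

Suppose $q=1$ and write $p=p_r=p_a$. By (4), the optimal speed-up over the label-only benchmark is
$$
\frac{2p}{V_a(F)},\qquad V_a(F)=2p-h_a-\frac{h_a^2}{1-\sum_{b\ne r}h_b}.\tag{6}
$$
It exceeds one if and only if $\mathbb E[1/\theta_a]<\infty$. The optimal side bets have $c_r=0$, so the probabilities attached to the target's own votes can be discarded.

*Remark (Three labels are needed).* Let $\phi$ equal $2W-1$ on $\{X=r\}$, $1-2W$ on $\{X=a\}$, and $-2$ otherwise. Then
$$
\mathbb E[\phi\mid\theta]=\theta_r-\theta_a-2(1-\theta_r-\theta_a)(1+\theta_r-\theta_a)\le\theta_r-\theta_a,
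$$
so betting on $\phi$ is valid. If $\theta_r=1-\theta_a$ is uniform on $(0,1)$, then $\phi$ has mean zero and variance $1/3$, whereas $V_a=1$.

### 4.2. Minimax Rate in the Category Size

The limit $\varepsilon\to0$ in (5) hides the cost of learning the side bets. We compute this cost for *noiseless* laws, under which $\theta$ is constant and hence $W=p_X$. Let $\mathcal D(K,\delta)$ be the set of noiseless laws with at most $K$ labels of positive mass and modal gap at least $\delta$. Procedures must remain valid on all of $H_{0,r}$, so they cannot simply trust that $W=p_X$.

**Theorem 4.5 (Minimax stopping time).** Let $K\ge3$, $0<\delta\le1/10$ and $0<\varepsilon\le1/16$. Up to universal constants,
$$
\inf_{\tau\text{ of level }\varepsilon}\ \sup_{F\in\mathcal D(K,\delta)}\mathbb E_F[\tau]\asymp\min\left\{\frac L{\delta^2},\ \frac{L+\sqrt{KL}}{\delta}\right\}.
$$
The lower bound already holds on the subclass with $p_r\ge1/3$.

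**Proposition 4.6 (Known category set).** In the same range, fix a set $S\ni r$ of $K$ labels. Some level-$\varepsilon$ procedure has $\mathbb E_F[\tau]=O(K\log K+L/\delta)$ for every $F\in\mathcal D(K,\delta)$ that uses only labels in $S$ and has $p_r\ge1/3$.

Taking $K\ge L/\delta^2$ shows that no category-size-free bound improves on $L/\delta^2$, even with noiseless probabilities. For $K=\lceil1/\delta\rceil$, fixed $\varepsilon$ and $p_r\ge1/3$, the cost has order $\delta^{-3/2}$ with unknown categories. It is $O(\delta^{-1}\log(1/\delta))$ with known ones.

## 5. Extension to Confidence-Weighted Voting

W-CITE certifies the maximizer of $\mu_b=\mathbb E[W\mathbf 1\{X=b\}]$, which equals $\mathbb E\theta_b^2$ under Assumption 2.1. To treat this problem, replace $p_b$ by $\mu_b$ in the hypotheses, the gaps and the tie condition, and replace $Z^{(a)}$ by $WZ^{(a)}$. Write $V_a^{(w)}$ for the resulting optimal variance.

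**Theorem 5.1 (Weighted case).** Theorem 4.1, inequality (5) and Theorem 4.4 hold after these replacements. If $q=1$ and $\mu_r=\mu_a$, then
$$
V_a^{(w)}=\sigma^2-\sup_{m\in\mathbb R}\Big\{h_a(m+p_a)_+^2+h_r(m-p_r)_+^2+m_+^2\sum_{b\ne r,a}h_b-m^2\Big\},
$$
where $\sigma^2=\mathbb E[\theta_r^3+\theta_a^3]$. In particular, $V_a^{(w)}=\sigma^2$ if and only if $h_a=0$.

Here $\sigma^2$ is the variance of the increment used by W-CITE. So in the near-tie limit of Theorem 4.4 with $q=1$, its optimally tuned pairwise bet is unimprovable exactly when $h_a=0$.

## 6. Examples

**Dirichlet traces.** Let $\theta$ be Dirichlet with parameters $(\kappa p_b)_b$ on at least three labels. Take $p_r=p+\delta/2$ and $p_a=p-\delta/2$, keep the other masses fixed below $p$, and let $\delta\to0$. Only the independent beta variable $\theta_r/(\theta_r+\theta_a)$ changes with $\delta$, so the laws converge in total variation. The harmonic masses are
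$$
h_b=\frac{\kappa p_b-1}{\kappa-1}\quad\text{if }\kappa p_b>1,\qquad h_b=0\quad\text{otherwise}.
$$
They are continuous in $\delta$, so (6) applies.

Hence *the limiting speed-up is exactly one for $\kappa\le1/p$ and exceeds one for $\kappa>1/p$*. On finitely many labels, observing the whole vector gives the speed-up $\kappa+1$ (Huang et al., 2026). At $\kappa=1/p$ with $p$ small, the vector gives an arbitrarily large gain and its sampled coordinate gives none. For limiting masses $(0.35,0.35,0.15,0.15)$, the two speed-ups are as follows.

| $\kappa$ | 2 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Response probability | 1 | 1.49 | 2.37 | 4.03 | 8.94 |
| Whole vector | 3 | 6 | 11 | 21 | 51 |

**Diffuse tails.** Suppose the labels $b\ne r,a$ with $h_b=0$ carry total mass $u>0$. Formula (9) below gives $V_a\ge pu/(p+u)$. The speed-up (6) is then at most $2(1+p/u)$, however stable the probabilities of the two leaders are.

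**Contamination.** Take any law with $q=1$ on a finite set of at least three labels, with only $r$ and $a$ tied for first place. Mix in any positive amount of the uniform law on that simplex. Condition 4.3 then holds and $h_a=0$, so the limiting gain disappears.

## 7. Conclusion

Near a tie, the value of response probabilities for smooth trace laws is determined by harmonic masses, and H-CITE attains it. Even noiseless probabilities yield no better category-size-free rate than $L/\delta^2$.

**Limitations and future work.** Assumption 2.1 requires $W$ to be the probability of the label under the decoding distribution actually used. It can fail when several strings are merged into one label. The matching upper bound in Theorem 4.4 takes $\varepsilon\to0$ before $\delta\to0$, and we do not determine $T(F)$ at a fixed gap. The procedure attaining Theorem 4.5 is separate from H-CITE and uses $K$ and $\delta$ as tuning parameters, although its validity does not depend on their being correct.

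## Appendix A. Related Works

**Certified self-consistency.** Cordero-Encinar and Duncan (2025) developed martingale certificates for majority voting. Our testing problem and pairwise bets come from Ota et al. (2026), who apply the intersection-union principle (Berger, 1982). The label-only constant for sequential mode identification is due to Shah et al. (2020) and Jain et al. (2022).

**Probability feedback.** The closest work is Huang et al. (2026). For a known finite category set, they solve the problem in which $\theta$ is observed, including the lower bound $L/\log(1+\delta)$ reused in Appendix D. They also formulate the feedback of Assumption 2.1. For it, they give a lower bound as an infinite-dimensional Kullback–Leibler minimization, place it between the label and vector bounds, and compute Dirichlet examples numerically. To our knowledge, the constant of Theorem 4.4 and the rate of Theorem 4.5 are new.

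**Inverse probabilities and efficiency.** Identity (2) is a form of inverse-probability weighting (Horvitz and Thompson, 1952). Karampatziakis et al. (2021) place side bets on importance weights in off-policy evaluation. Our projection argument follows the approach of semiparametric efficiency theory (van der Vaart, 1991), and Lemma C.2 is a variant of classical results on almost additive functions (de Bruijn, 1966). The new step is Lemma C.3, which shows that the nonnegative side bets above are the only ones available.

**Revealed probabilities and unseen labels.** Canonne and Rubinfeld (2014) and Onak and Sun (2018) study testing with trusted access to the values $p_b$. Here the revealed value is conditional on a hidden trace. The singleton calculation in Appendix D is of Good–Turing type (Good, 1953).

## Appendix B. Validity and Power Analysis for H-CITE

Appendices B and C treat the unweighted and weighted problems together. We write $Z^{(a)}=g(W)z_X$ and $\delta_a=\mathbb EZ^{(a)}$, with $g\equiv1$ or $g(w)=w$. We use
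$$
\log(1+x)\ge x-\frac{x^2}{2(1-y)}\qquad(x\ge-y,\ 0\le y<1),\tag{7}
$$
which follows from $x-\log(1+x)=\int_0^xs/(1+s)\,ds$.

### B.1. Proof of Proposition 3.1 and the weighted formula

Write $Z=Z^{(a)}$ and $\gamma_b=z_b\mathbb E'g(\theta_b)$. If $h_b>0$, then (1) gives
$$
\mathbb E'\frac{\mathbf 1\{X=b\}}W=1,\qquad
\mathbb E'\frac{\mathbf 1\{X=b\}}{W^2}=\frac1{h_b},\qquad
\mathbb E'\frac{Z\mathbf 1\{X=b\}}W=\gamma_b.
$$
For admissible $c$, with sums over its support, it follows that
$$
\begin{aligned}
\operatorname{Var}\phi_c^{(a)}
&=\operatorname{Var}Z+q\Big\{2\sum_bc_b(\gamma_b-\mathbb E'Z)+\sum_b\frac{c_b^2}{h_b}-|c|^2\Big\}\\
&=\operatorname{Var}Z+q\min_m\Big\{(m-\mathbb E'Z)^2+\sum_b\Big(\frac{c_b^2}{h_b}-2c_b(m-\gamma_b)\Big)\Big\}.
\end{aligned}\tag{8}
$$
For fixed $m$, the infimum over $c$ is approached by finite truncations of $c_b=h_b(m-\gamma_b)_+$. This proves (3), with $\gamma_b$ in place of $z_b$.

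For $g(w)=w$ and $q=1$, we have $\gamma_b=z_bp_b$, which gives the formula in Theorem 5.1. If $h_a>0$, its supremum is positive, as $m=0$ shows. If $h_a=0$, the supremum is zero because $\sum_bh_b\le1$.

Now let $g\equiv1$, $q=1$ and $\delta_a\ge0$. Then $V_a$ is the infimum over $m$ of
$$
\sum_b\{p_b(m-z_b)^2-h_b(m-z_b)_+^2\}.
$$
This function is differentiable, and it is convex because $h_b\le p_b$. Put $d=p_a-h_a$ and $D=\sum_{b\ne r,a}(p_b-h_b)$. On $[0,1]$ the function equals
$$
p_r(1-m)^2+d(1+m)^2+Dm^2.\tag{9}
$$
Its derivative vanishes at $m^*=(p_r-d)/(p_r+d+D)\in[0,1]$. Substitution gives (4). The vanishing derivative also gives
$$
\sum_bh_b(m^*-z_b)_+=m^*-\delta_a\le1.\tag{10}
$$
∎

### B.2. Proof of Theorem 4.1

Under a null law, fix $a\ne r$ with $\mathbb EZ^{(a)}\le0$. By (2), each factor $1+\lambda_j\phi_{c^j}^{(a)}$ is positive and has mean at most one. The mixture over all $j\ge1$ is therefore a nonnegative supermartingale starting at one, and it dominates $E_t^{(a)}$. By the inequality of Ville (1939), it reaches $1/\varepsilon$ with probability at most $\varepsilon$. ∎

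### B.3. Proof of Theorem 4.2

*Step 1: growth.* For admissible $c$, put $v=\mathbb E(\phi_c^{(a)})^2$ and $B=1+|c|$. Apply (7) with $\lambda=\delta_a/(v+B\delta_a)$ and $y=\lambda B$. This gives
$$
\rho_a\ge\frac{\delta_a^2}{2(v+B\delta_a)}\ge\frac{\delta_a^2}{2\{\operatorname{Var}\phi_c^{(a)}+(2+|c|)\delta_a\}}.\tag{11}
$$
Taking $c=0$ gives $\rho_a\ge\delta_a^2/6$, so $\rho>0$. Combining (10) and (11) gives the last claim of the theorem.

*Step 2: reduction to finitely many walks.* Fix $0<\rho'<\rho$. On a fixed finite support, the expected log-factor is continuous in $(\lambda,c)$ by dominated convergence. Each competitor therefore has a rational bet with expected log-factor above $\rho'$.

Take such a bet for one competitor $a_0$. In $Z^{(a_0)}$, replace $\mathbf 1\{X=a_0\}$ by $\mathbf 1\{X\in R\}$, where $R\not\ni r$ has finite complement. As $R$ decreases to the empty set, the expected log-factor converges to at least its original value. Fix $R$ for which it exceeds $\rho'$. The modified factor is a pointwise lower bound on this bet's factor against every $a\in R$. Hence finitely many random walks, each with drift above $\rho'$, control all competitors.

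*Step 3: tail sum.* The increments are bounded below. Truncate them above so that their means still exceed $\rho'$. By Hoeffding's inequality, the probability that some walk is below $\rho't$ at time $t$ is at most $C_1e^{-t/C_1}$. Thus $\mathbb P(\tau_{\rm H}>t)\le C_1e^{-t/C_1}$ for $t\ge L/\rho'+C_2$, where $C_1$ and $C_2$ do not depend on $\varepsilon$. Sum over $t$, divide by $L$, and let $\varepsilon\to0$ and then $\rho'\uparrow\rho$. ∎

## Appendix C. Proof of the Sharp Lower Bound

### C.1. Auxiliary lemmas

**Lemma C.1 (Change of measure).** Let $\tau$ have level $\varepsilon$, and let $G\in H_{0,r}$ satisfy $0<\mathrm{KL}(\nu_F\|\nu_G)<\infty$. Then $\mathbb E_F[\tau]\ge L/\mathrm{KL}(\nu_F\|\nu_G)$.

*Proof.* Assume $\mathbb E_F\tau<\infty$, and let $\Lambda_t$ be the log-likelihood ratio after $t$ observations. Jensen's inequality and Wald's identity give
$$
\varepsilon\ge\mathbb P_G(\tau<\infty)\ge\mathbb E_Fe^{-\Lambda_\tau}\ge\exp\{-\mathbb E_F[\tau]\,\mathrm{KL}(\nu_F\|\nu_G)\}.\qquad∎
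$$

**Lemma C.2 (Additive identities).** Let $f_1,f_2,f_3:(0,s)\to\mathbb R$ be measurable. Suppose $f_1(x)+f_2(y)+f_3(s-x-y)=C$ for almost all $x,y>0$ with $x+y<s$. Then the three functions agree almost everywhere with affine functions of a common slope.

*Proof.* Given $\xi>0$, choose $M$ so that the sets $\{|f_2|>M\}$ and $\{|f_3|>M\}$ have total measure below $\xi$. For almost every $x<s-\xi$, some $y$ satisfies the identity with both other terms bounded by $M$. Hence $|f_1(x)|\le|C|+2M$. By symmetry, all three functions are locally integrable.

Applying $\partial_x\partial_y$ in the sense of distributions gives $f_3''=0$ on $(0,s)$. By symmetry all three functions are affine, and the identity forces equal slopes. ∎

### C.2. The available side bets

Let $F$ satisfy Condition 4.3, and write $\nu=\nu_F$. Let $\mathcal G$ consist of the finite mixtures of trace laws $\Gamma$ of the following two types, where the constant $C$ may depend on $\Gamma$:

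1. $\Gamma\le CF$.
2. $\Gamma$ uses only finitely many labels, and $\nu_\Gamma\le C\nu$.

A law of the second type may be singular with respect to $F$. It reassembles values of $W$ that occur under $F$ into different probability vectors.

**Lemma C.3 (Rigidity).** Let $u\in L^2(\nu)$ satisfy $\int u\,d\nu=0$ and $\int u\,d\nu_\Gamma\le0$ for all $\Gamma\in\mathcal G$. Then $u$ is an $L^2(\nu)$ limit of sums $\sum_bc_bY^{(b)}$ with $c$ admissible for $F$.

*Proof.* Fix a finite Borel version of $u$. Put $f_b(w)=wu(b,w)$, $f_b(0)=0$, and $\Phi(\theta)=\sum_bf_b(\theta_b)$. By (1), this series converges absolutely $F$-almost surely, and $\int u\,d\nu_\Gamma=\int\Phi\,d\Gamma$ for $\Gamma\in\mathcal G$.

*Step 1: two consequences of the hypothesis.* Conditioning $F$ on an event gives a law of type 1. Hence $\Phi\le0$ almost surely under $F$. Since its mean is zero,
$$
\Phi=0\quad F\text{-almost surely}.\tag{12}
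$$
Next, let $\Gamma$ use finitely many labels and satisfy $\nu_\Gamma\ll\nu$, with finite density $\ell$. We claim that
$$
\Phi\le0\quad\Gamma\text{-almost surely}.\tag{13}
$$
Otherwise, for large $C$, the event that $\Phi>0$ and $\ell(b,\theta_b)\le C$ whenever $\theta_b>0$ has positive probability. Conditioning on it gives a law of type 2 under which $u$ has positive mean, a contradiction.

*Step 2: the functions are affine.* Apply (12) under $F^\circ$, conditionally on the coordinates outside a triple $I$. Lemma C.2 applies with values of $s$ arbitrarily close to one. Any two labels of $S$ lie in a common triple, so there are real numbers $m$ and $c_b$ with
$$
f_b(w)=c_b-mw\quad\text{for Lebesgue-almost every }w\in(0,1),\ b\in S.
$$
Under $F^\circ$, each $\theta_b$ with $b\in S$ has a law equivalent to Lebesgue measure on $(0,1)$. Absolute convergence and (12) therefore give $\sum_b|c_b|<\infty$ and $\sum_bc_b=m$.

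*Step 3: the coefficients are nonnegative.* Fix $b\in S$ and a finite set $B\subset S\setminus\{b\}$ with $|B|\ge2$. The uniform law on the simplex over $B$ has absolutely continuous coordinates in $B$, so (13) applies. It gives $\sum_{d\in B}c_d\le m$. Letting $B$ increase to $S\setminus\{b\}$ yields $c_b\ge0$.

*Step 4: singular parts.* Draw $\theta_b$ from its law under $F$ conditioned on $(0,1)$. Split the remaining mass over $B$ by an independent uniform point of the simplex. The coordinates in $B$ again have densities, so (13) gives
$$
f_b(\theta_b)+\sum_{d\in B}c_d-m(1-\theta_b)\le0.
$$
Letting $B$ increase shows that $f_b(\theta_b)\le c_b-m\theta_b$ holds $F$-almost surely on $\{0<\theta_b<1\}$. For almost every uncommitted trace we obtain
$$
0=\Phi(\theta)\le\sum_{b:\theta_b>0}c_b-m\le0.
$$
Equality must hold throughout. Thus $u(b,w)=c_b/w-m$ for $\nu$-almost every $(b,w)$ with $w<1$. Also, if $c_b>0$, then $\theta_b>0$ on almost every uncommitted trace. On committed traces, (12) gives $u=0$.

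It follows that $u=\sum_bc_bY^{(b)}$. Square integrability gives $\sum_{b:c_b>0}c_b^2\,\mathbb E'[1/\theta_b]<\infty$. Hence $c_b>0$ implies $h_b>0$, and the finite truncations converge in $L^2(\nu)$. ∎

**Lemma C.4 (Transfer to nearby laws).** Let $F_n\to F$ in total variation, write $\nu_n=\nu_{F_n}$, and let $\Gamma\in\mathcal G$. There are trace laws $\Gamma_n\to\Gamma$ in total variation such that
$$
\chi^2(\nu_{\Gamma_n}\|\nu_n)\to\chi^2(\nu_\Gamma\|\nu).
$$

*Proof.* We first construct $\Gamma_n\to\Gamma$ with $\nu_{\Gamma_n}\le C'\nu_n$ for all large $n$. It suffices to treat each type. For type 1, write $\Gamma=fF$ with $f$ bounded, and normalize $fF_n$.

For type 2, let $A_n$ be the positive set in a Hahn decomposition of $2\nu_n-\nu$. Since $\nu_n\to\nu$ in total variation, $\nu(A_n^c)\to0$. For each label $b$ and each $\xi>0$,
$$
\Gamma\{\theta_b>0,\ (b,\theta_b)\notin A_n\}\le\Gamma\{0<\theta_b<\xi\}+C\nu(A_n^c)/\xi.
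$$
The left side therefore tends to zero. Let $\Gamma_n$ be $\Gamma$ conditioned on none of these finitely many events occurring. Then $\Gamma_n\to\Gamma$, and eventually $\nu_{\Gamma_n}\le2C\nu|_{A_n}\le4C\nu_n$.

The densities $\ell_n=d\nu_{\Gamma_n}/d\nu_n$ and $\ell=d\nu_\Gamma/d\nu$ can thus be chosen uniformly bounded. Convergence in total variation gives
$$
\int\ell_n^2\,d\nu_n=\int\ell_n\,d\nu_\Gamma+o(1)=\int\ell_n\ell\,d\nu_n+o(1)=\int\ell\,d\nu_{\Gamma_n}+o(1)=\int\ell^2\,d\nu+o(1).\qquad∎
$$

### C.3. Proof of Theorem 4.4

Write $Z=Z^{(a)}$ and $V=V_a(F)$. Then $\mathbb E_FZ=0$, and $\mathbb E_{F_n}Z=\delta_n$ for large $n$. For the lower bound, assume $V>0$ and fix $0<V'<V$.

*Step 1: a hard direction.* Let $\mathcal T\subset L^2(\nu)$ be the closure of the convex cone
$$
\{\alpha(d\nu_\Gamma/d\nu-1):\alpha\ge0,\ \Gamma\in\mathcal G\}.
$$
Let $\mathcal T^\circ$ be its polar cone. If $u\in\mathcal T^\circ$, then Lemma C.3 applies to $u-\int u\,d\nu$. Therefore
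$$
\|Z+u\|^2\ge\operatorname{Var}(Z+u)\ge V.
$$
The decomposition theorem of Moreau (1962) writes $-Z=s+u$ with $s\in\mathcal T$, $u\in\mathcal T^\circ$ and $\langle s,u\rangle=0$. Thus $\langle-Z,s\rangle=\|s\|^2\ge V$. Approximating $s$ gives a law $\Gamma\in\mathcal G$ with
$$
\beta:=-\mathbb E_\Gamma Z>0,\qquad\beta^2\ge V'\chi^2(\nu_\Gamma\|\nu).
$$

*Step 2: a nearby null.* Take $\Gamma_n$ from Lemma C.4. Then $\beta_n:=-\mathbb E_{\Gamma_n}Z\to\beta$. Put
$$
\eta_n=\frac{\delta_n}{\delta_n+\beta_n},\qquad G_n=(1-\eta_n)F_n+\eta_n\Gamma_n.
$$
Since $\mathbb E_{G_n}Z=0$, the law $G_n$ is null. By (7),
$$
\mathrm{KL}(\nu_n\|\nu_{G_n})\le\frac{\eta_n^2\,\chi^2(\nu_{\Gamma_n}\|\nu_n)}{2(1-\eta_n)}\le(1+o(1))\frac{\delta_n^2}{2V'}.
$$
Lemma C.1 gives $\liminf_n\delta_n^2T(F_n)\ge2V'$. Let $V'\uparrow V$.

*Step 3: matching.* Suppose the harmonic masses converge, and fix $c$ admissible for $F$. It is eventually admissible for $F_n$, and (8) gives $\operatorname{Var}_{F_n}\phi_c^{(a)}\to\operatorname{Var}_F\phi_c^{(a)}$. By (11), optimized over $c$, we have $\limsup_n\delta_n^2/\rho_a(F_n)\le2V$. The other gaps stay uniformly away from zero, and hence so do their growth rates. Inequality (5) completes the proof.

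The argument covers both choices of $g$, so Theorem 5.1 follows as well. ∎

## Appendix D. Proofs for Section 4.2

### D.1. Lower bound in Theorem 4.5

*Step 1: the term $L/\delta$.* Let $F$ be noiseless with $p_r=(1+\delta)/2$ and $p_a=(1-\delta)/2$. Mix it with a trace committed to $a$, given weight $\delta/(1+\delta)$. The result $G$ is null, and $\mathrm{KL}(\nu_F\|\nu_G)=\log(1+\delta)$. Lemma C.1 gives $\mathbb E_F\tau\ge L/\delta$.

*Step 2: hiding target mass among rare labels.* Set
$$
k=\lfloor\min\{K-2,L/\delta^2\}\rfloor,\quad J=\lceil\sqrt{kL}/\delta\rceil,\quad w=\frac{1+\delta}{2J+k},\quad p=Jw.
$$
Then $1\le k\le J$, $p\ge1/3$, and $1/(3J)\le w\le1/J\le\delta$. Moreover, $J\ge3^{-1/2}\min\{\sqrt{KL}/\delta,L/\delta^2\}$. It remains to prove a lower bound of order $J$.

Fix a pool of $N\ge k+J$ labels other than $r$ and $a$. For a $k$-subset $B$ of the pool, let $F_B$ be noiseless with mass $p$ on $r$, mass $p-\delta$ on $a$, and mass $w$ on each label of $B$. Then $F_B\in\mathcal D(K,\delta)$.

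Define $G_B$ by altering each trace with probability $\eta=\delta/p\le0.3$. The alteration sets $\theta_r=0$ and gives mass $w$ to each of $J$ distinct labels, chosen uniformly from the pool outside $B$. Now $r$ and $a$ both have mean mass $p-\delta$, so $G_B$ is null.

Under both laws, $W$ equals $p$ on $r$, $p-\delta$ on $a$, and $w$ on the pool. Under $G_B$, each pool label outside $B$ has probability $\delta/(N-k)$.

*Step 3: the likelihood ratio.* Let $\bar P$ and $\bar Q$ be the laws of $t\ge2$ observations from $F_B$ and $G_B$, with $B$ uniformly random. Consider a sequence of positive $\bar P$-probability. Let $n_r$ count its copies of $r$. Suppose it contains $k-u$ distinct pool labels, of which $s$ appear exactly once.

Write $(x)_j$ for the falling factorial. The probability that $j$ specified singletons lie outside $B$, while the other observed pool labels lie inside, is
$$
(k)_{k-u-j}(N-k)_j/(N)_{k-u}.
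$$
Only $j=0$ contributes to $\bar P$. Keeping just these contributions to $\bar Q$ gives
$$
\frac{\bar Q}{\bar P}\ge\zeta_N(1-\eta)^{n_r}\sum_{j=0}^s\binom sj\frac{(\delta/w)^j}{(u+1)\cdots(u+j)},\qquad\zeta_N=\frac{(N-k)_k}{(N-k)^k}.
$$
Note that $\zeta_N\to1$ as $N\to\infty$.

Put $x=\delta/(w(u+1))$. The denominator of the $j$th term is at most $(u+1)^j\exp\{j(j-1)/(2(u+1))\}$. Apply Jensen's inequality with $j$ distributed as $\mathrm{Bin}(s,x/(1+x))$, and use $\log(1+x)\ge x-x^2/2$. This yields
$$
\log\frac{\bar P}{\bar Q}\le-\log\zeta_N-n_r\log(1-\eta)-sx+\frac{sx^2}2+\frac{s(s-1)x^2}{2(u+1)}.\tag{14}
$$

*Step 4: the first-order terms cancel.* Assume $tw\le1/4$, and take expectations under $\bar P$. Let $u_i$ count the labels of $B$ unseen after $i\le t$ draws. Its mean is at least $3k/4$. Its variance is at most $k/4$, because the indicators of being unseen have covariance $(1-2w)^i-(1-w)^{2i}\le0$. Chebyshev's inequality gives
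$$
\mathbb P(u_i=0)\le\mathbb E\frac1{u_i+1}\le\frac2k+\mathbb P(u_i\le k/2)\le\frac6k.
$$
If the other $t-1$ draws leave $v$ labels of $B$ unseen, a given draw is a pool singleton with probability $vw$. In that case $u+1=v$. The same reasoning applies to pairs of draws. Hence
$$
\begin{aligned}
\mathbb E\frac s{u+1}&=tw\,\mathbb P(u_{t-1}\ge1)\ge tw(1-6/k),\\
\mathbb E\frac s{(u+1)^2}&=tw\,\mathbb E\Big[\frac1{u_{t-1}};\,u_{t-1}\ge1\Big]\le\frac{12tw}k,\\
\mathbb E\frac{s(s-1)}{(u+1)^3}&=t(t-1)w^2\,\mathbb E\Big[\frac{u_{t-2}}{(u_{t-2}-1)^2};\,u_{t-2}\ge2\Big]\le\frac{36t^2w^2}k.
\end{aligned}
$$
We used $1/v\le2/(v+1)$ for $v\ge1$ and $v/(v-1)^2\le6/(v+1)$ for $v\ge2$. Also,
$$
-\mathbb E[n_r]\log(1-\eta)\le tp(\eta+\eta^2)\le t\delta+3t\delta^2.
$$
The terms $t\delta$ cancel in the expectation of (14). Using $kw\le1$, $w\le\delta$ and $tw\le1/4$, we obtain
$$
\mathrm{KL}(\bar P\|\bar Q)+\log\zeta_N\le3t\delta^2+\frac{6t\delta}k+\frac{6t\delta^2}{kw}+\frac{18t^2\delta^2}k\le\frac{20t\delta^2}{kw}\le\frac{240Lt}J.\tag{15}
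$$
The last step uses $w\ge1/(3J)$ and $J^2\le4kL/\delta^2$.

*Step 5: conclusion.* Let $M\ge1$ be the worst-case expected stopping time of a level-$\varepsilon$ procedure over the laws $F_B$, for all pools. Assume $M<\infty$ and put $t=\lfloor2M\rfloor$.

If $tw>1/4$, then $M>J/8$. Otherwise, $\bar P(\tau\le t)\ge1/2$ and $\bar Q(\tau\le t)\le\varepsilon$. Data processing gives
$$
\mathrm{KL}(\bar P\|\bar Q)\ge L/2-\log2\ge L/4.
$$
Let $N\to\infty$ in (15). Then $t\ge J/960$, so $M\ge J/1920$. ∎

### D.2. Upper bound in Theorem 4.5

We construct a fixed-length round with a parameter $\ell\ge4$. It certifies with probability at most $e^{-\ell}$ under every null, and with probability at least $1/2$ on $\mathcal D(K,\delta)$. Its length has the claimed order with $\ell$ in place of $L$.

This suffices. Run independent rounds with $\ell_j=L+j+3$ until one certifies. The total error is at most $\varepsilon$. On $\mathcal D(K,\delta)$, round $j$ is reached with probability at most $2^{1-j}$. Since $\ell_j\le5jL$, the expected total length has the claimed order.

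*The round.* Put
$$
n=\Big\lceil40\min\Big\{\frac\ell{\delta^2},\frac{\ell+\sqrt{K\ell}}\delta\Big\}\Big\rceil,\qquad\xi=\min\{1,4K/n\}.
$$
Either branch of the minimum gives $n\delta^2\ge(32\xi+8\delta)\ell$.

Draw $n$ observations. Let $\hat p_b$ be the first value of $W$ seen with label $b$, or zero if $b$ is unseen. Then draw $n$ more, and call one *novel* if $W\ne\hat p_X$. Let $\tilde p_b$ be $\hat p_b$ plus the fraction of the second sample that is novel and has label $b$. Certify if the total novel fraction is at most $\xi$ and
$$
D_a:=1-\tilde p_a-\sum_{b\ne r}\tilde p_b\ge\delta/2\qquad\text{for all }a\ne r.
$$

*Validity.* Condition on the first sample. Under any trace law, (1) gives $\mathbb P(X=b,W=\hat p_b)\le\hat p_b$. Hence $\mathbb E\tilde p_b\ge p_b$. Under a null law, fix $a\ne r$ with $p_a\ge p_r$. Then $\mathbb ED_a\le p_r-p_a\le0$.

The statistic $D_a$ is a constant minus the average $\bar R$ of $n$ independent copies of
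$$
R=\mathbf 1\{\text{novel}\}\,(\mathbf 1\{X\ne r\}+\mathbf 1\{X=a\})\in[0,2].
$$
Let $\mu=\mathbb ER$ and $y=\max\{\mu-2\xi,\delta/2\}$. Certification requires $\bar R\le\mu-y$, which is impossible if $\mu=0$. Otherwise use $\mathbb ER^2\le2\mu$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. The Chernoff bound gives
$$
\mathbb P(\bar R\le\mu-y)\le\exp\Big(-\frac{ny^2}{4\mu}\Big)\le\exp\Big(-\frac{ny^2}{8\xi+4y}\Big)\le\exp\Big(-\frac{n\delta^2}{32\xi+8\delta}\Big)\le e^{-\ell}.
$$

*Power.* Under a law in $\mathcal D(K,\delta)$, an observation is novel exactly when its label was absent from the first sample. The total mass $U$ of those labels satisfies
$$
\mathbb EU=\sum_bp_b(1-p_b)^n\le\min\{1,K/n\}.
$$
By Markov's inequality, the novel fraction exceeds $\xi$ with probability at most $1/4$.

Given the first sample, each $\tilde p_b$ is unbiased. Both $\sum_b\operatorname{Var}\tilde p_b$ and $\operatorname{Var}\sum_{b\ne r}\tilde p_b$ are at most $U/n$. By Chebyshev's inequality, all the errors $|\tilde p_b-p_b|$ and $|\sum_{b\ne r}(\tilde p_b-p_b)|$ are at most $\delta/4$, except with probability at most $32\xi/(n\delta^2)\le1/4$. On that event, $D_a\ge\delta/2$ for every $a\ne r$. ∎

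### D.3. Proof of Proposition 4.6

We use the same scheme with a different round. Form $\hat p$ from $\lceil6K\log(2K)\rceil$ observations. Continue the round only if
$$
\sum_b\hat p_b\le1,\qquad\hat p_r\ge1/3,\qquad\hat p_a\le\hat p_r-\delta\quad\text{for all }a\ne r.
$$
Call an observation a *surprise* if $X\notin S$, or if both $W\ge1/(6K)$ and $W\ne\hat p_X$. Certify if the next $\lceil12\ell/\delta\rceil$ observations contain no surprise.

Let $s(\theta)$ be the probability of a surprise given $\theta$. We claim that, for every $\theta$ and every $a\ne r$,
$$
\theta_r-\theta_a+12s(\theta)\ge\delta.
$$
If $\theta_r\ne\hat p_r$, the unsurprising labels carry mass at most $(1-\hat p_r)+1/6\le5/6$, so $s(\theta)\ge1/6$. If $\theta_r=\hat p_r$, then either $\theta_a\le s(\theta)$ or $\theta_a\le\max\{\hat p_a,1/6\}\le\theta_r-\delta$. The claim holds in each case.

Under a null law, a surprise therefore has probability at least $\delta/12$, and the round certifies with probability at most $e^{-\ell}$. Under the stated alternatives, the first sample contains every label of mass at least $1/(6K)$ with probability at least $1/2$. On that event the round certifies. ∎
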